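# How Far a Teacher Can Be Trusted: Regret Frontiers for Policy Advice and Negative Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

A student that follows policy advice gains from a good teacher and loses from a bad one. Zhan, Bou Ammar and Taylor bound its regret by $1-\beta+\rho\beta$ times that of an unadvised learner, where $\beta$ measures trust and $\rho$ is the teacher's regret ratio. We determine how far this factor can be improved. In general weakly communicating MDPs it is optimal up to a constant. If the teacher's Markov chain mixes quickly, the harm from bad teachers can be capped, and we find the best cap up to factors polynomial in the mixing time and $\log T$. It consists of two hyperbolas joined by a plateau. In particular, under bounded distribution mismatch, an optimal teacher can divide the minimax regret by the number of states while no teacher raises it by more than logarithmic factors. No polynomially larger saving is possible.

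## 1 Introduction

In policy advice, a reinforcement learning (RL) student may ask teachers which action to take [Torrey and Taylor, 2013]. Zhan et al. [2016] merge several teachers into one *grand-teacher* and mix its policy with that of a regret-minimizing learner. Their Theorem 2 multiplies the learner's regret bound by $1-\beta+\rho\beta$. Trust therefore helps when $\rho<1$, but the bound grows linearly as the teacher gets worse.

A better student would keep the gain from good teachers and notice bad ones in time. In bandits the price of doing so is known. The regret under a good teacher, multiplied by the worst-case regret, is at least of the order of the squared minimax regret [Lattimore, 2015]. One might expect the same law in an MDP with $S$ states and $A$ actions, where the minimax regret over $T$ steps is about $R=\sqrt{SAT}$.

That law can fail by a factor of $S$. The answer depends on the mismatch $\kappa$ between the state distributions of an optimal policy and of the teacher. Suppose the teacher mixes quickly and has regret $\rho R$, and we require the student's regret to be at most $(1-\beta+2\rho)R$ for every $\rho$. Up to logarithms, and until it reaches $T$, the best worst-case regret is as follows.

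| Factor under an optimal teacher | Best worst-case regret |
|---|---|
| $1/\sqrt\kappa\le 1-\beta\le 1$ | $R/(1-\beta)$ |
| $\sqrt\kappa/S\le 1-\beta\le 1/\sqrt\kappa$ | $\sqrt\kappa\,R$ |
| $1-\beta\le\sqrt\kappa/S$ | $\kappa R/((1-\beta)S)$ |

Across the middle row, the regret under an optimal teacher falls by a factor of $S/\kappa$ at no cost in the worst case. Our contributions are:

- proving that no student beats any row of the table,
- giving a student that attains every row by spot-checking the teacher, and
- showing that, without mixing, the factor $1-\beta+\rho\beta$ cannot be improved.

## 2 Preliminaries

### 2.1 Online Reinforcement Learning & Regret Model

We consider weakly communicating MDPs with unknown transition laws $P_{s,a}$ and Bernoulli rewards with unknown means $r(s,a)$. The optimal gain $\lambda^\star$ and optimal bias $h^\star$ satisfy
$$\lambda^\star+h^\star(s)=\max_a\{r(s,a)+P_{s,a}h^\star\}.\tag{1}$$
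A student that collects rewards $r_1,\dots,r_T$ has regret $\Delta=\lambda^\star T-\mathbb E\sum_t r_t$. We write $\mathrm{sp}(h)=\max h-\min h$. By (1), $\Delta\ge-\mathrm{sp}(h^\star)$. Throughout,
$$S\ge2,\qquad A\ge3,\qquad T\ge S^4A,\qquad R=\sqrt{SAT}.$$

### 2.2 Algorithms and Lower Bounds Without Advice

Besides standard probability inequalities, we use two published results.

**Fact 1** [Zamir et al., 2026, Lemma 3.2 and Theorem 3.5]. *Given $n$, $\delta$ and a bound $H\ge\max\{1,\mathrm{sp}(h^\star)\}$, the algorithm FOCUS satisfies $n\lambda^\star-\sum_{t\le n}r_t\le\tilde O(\sqrt{HSAn}+HS^2A)$ with probability at least $1-\delta$, from any initial state.*

FOCUS assumes a known reward function. To apply it here, append the last reward $y$ to the state and pay $y$. This gives a weakly communicating MDP with $2S$ states, the same gain, and bias $h^\star(s)+y$ up to a constant. The total reward changes by at most one.

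**Fact 2** [Auer et al., 2002, Theorem 5.1 and its proof]. *For $n\ge A$ there is $b\in[1/2,3/4]$ with the following property. If one uniformly random arm among $A$ Bernoulli arms has mean $b$ and the others have mean $1/2$, every strategy has expected reward at most $nb-\sqrt{An}/20$ in $n$ pulls.*

## 3 Safe Advice Model

The teacher is a deterministic stationary policy $\pi$, such as the majority vote of several teachers. Following it for $T$ steps has regret $\Delta^{\mathfrak T}$, and its regret ratio is $\rho=\Delta^{\mathfrak T}/R$. Our student asks for $\pi(s)$ at most once per state. Our lower bounds allow the student to know all of $\pi$ in advance.

**Definition 1.** Let $2\le\kappa\le S$ and let $H\ge1$ be an integer. An MDP with a teacher and an initial state belongs to $\mathcal C(\kappa,H)$ if:

1. *(Span)* $\mathrm{sp}(h^\star)\le H$.
2. *(Mixing)* Any two rows of the teacher's $H$-step kernel $P_\pi^H$ are within total variation distance $1/2$. We write $\mu$ for its stationary distribution.
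3. *(Mismatch)* Some stationary policy has a stationary distribution $\mu^\star\le\kappa\mu$ under which its average reward is $\lambda^\star$.

The third condition bounds the mismatch coefficient of Kakade and Langford [2002]. It does not say that the teacher is good. For example, if actions do not affect transitions, every teacher has $\mu=\mu^\star$.

**Definition 2.** A student is *$B$-safe* if $\Delta\le B+2\Delta^{\mathfrak T}$ on all of $\mathcal C(\kappa,H)$. The *frontier* $W(B)$ is the infimum, over $B$-safe students, of the worst-case regret on $\mathcal C(\kappa,H)$.

Students may randomize and may depend on $S,A,T,\kappa,H,B$. With $B=(1-\beta)R$, safety reads $\Delta\le(1-\beta+2\rho)R$. We will show that $W(B)$ is close to
$$F(B)=\min\Big\{T,\ \frac{SAT}{B},\ \sqrt{\kappa SAT}+\frac{\kappa AT}{B}\Big\}.$$

## 4 Efficient Advice by Spot Checks

Finding evidence that the teacher errs can be much cheaper than learning a better policy. Our student first looks for such evidence at a sample of states. Any evidence it finds also shows that $\Delta^{\mathfrak T}$ is large, so safety then permits a costlier trial of FOCUS.

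Let $\ell=\lceil100\log_2T\rceil$ and $L=H\ell$, so that $L\ge500$. By Fact 1 there is an absolute constant $c_0\ge2$ such that, for each $n\le T$, FOCUS has realized regret at most
$$L^{c_0}\big(\sqrt{SAn}+S^2A\big)\tag{2}$$
with probability at least $1-T^{-10}$. Put $\Gamma=L^{2c_0+10}$.

### 4.1 The Spot Check

In a *round*, the student follows the teacher for $L$ steps and arrives at the *state of the round*. It takes one action there, by default the teacher's, and follows the teacher for $L$ more steps. The *return* is the total reward of the last $L+1$ steps.

A *test* of $(s,a)$ with parameters $(\gamma,m)$ uses rounds whose state is $s$. It alternates between $a$ and $\pi(s)$ and adds up the differences of the paired returns. It stops and fails if this sum falls below $-m\gamma$. Otherwise it stops after $m$ pairs, and it *succeeds* if the sum is then at least $3m\gamma/4$.

**Algorithm 1: SpotCheck$(u)$.** For each power of two $\gamma\in[u/4,L]$:

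1. Set $p=u/(2\kappa L\gamma)$, $M=\lceil L/p\rceil$ and $m=\lceil L^4/\gamma^2\rceil$.
2. Play $M$ rounds and record their states $x_1,\dots,x_M$.
3. Play $\lceil4AmS/p\rceil$ rounds. At each recorded state, use the rounds that arrive there to test the $A$ actions, one after another.
4. Raise an *alarm* if at least $L/2$ indices $i$ have a successful test at $x_i$.

All values of $\gamma$ are processed even after an alarm, so the duration is deterministic.

### 4.2 The Advice Algorithm

**Algorithm 2.**

1. If $B\ge\Gamma^2R/\sqrt\kappa$, use *direct mode* and set $u_0=\Gamma^2SA/B$. Otherwise use *checking mode* and set $u_0=\Gamma^2\big(\sqrt{\kappa SA/T}+\kappa A/B\big)$.
2. For each level $u=1,\frac12,\frac14,\dots$ with $u\ge u_0$:
   - In checking mode, run SpotCheck$(u)$. If there is no alarm, go to the next level.
   - *Trial.* Run FOCUS and then the teacher, each for $n(u)=\lceil L^{2c_0+1}(SA/u^2+S^2A/u)\rceil$ steps.
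   - If the average reward of FOCUS is higher by at least $u/2$, *switch*: restart FOCUS and run it until time $T$.
3. If no switch occurred, follow the teacher until time $T$.

### 4.3 Theoretical Guarantees

Below, $C$ denotes an absolute constant. Complete proofs of all three theorems are in the appendix.

**Theorem 1.** *For $H\le B\le R$, Algorithm 2 is $B$-safe and has regret at most $(H\log T)^CF(B)$ on $\mathcal C(\kappa,H)$.*

*Proof sketch.* Ignore powers of $L$, and let $\varepsilon$ be the teacher's loss per step. SpotCheck$(u)$ lasts $\kappa SA/u^2$ steps but costs only $\kappa A/u$ relative to the teacher. It raises an alarm if $\varepsilon\ge u$, and an alarm certifies $\varepsilon\ge u/\kappa$. The certified loss $uT/\kappa$ covers the cost $SA/u$ of a trial whenever $u\ge\sqrt{\kappa SA/T}$.

Taking $B=\sqrt\kappa R/S$ gives $F(B)\le2\sqrt\kappa R$, and hence the following.

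**Corollary 1.** *If $H\le\sqrt\kappa R/S$, a single student satisfies, on all of $\mathcal C(\kappa,H)$,*
$$\Delta\le\min\Big\{\frac{\sqrt\kappa}{S}+2\rho,\ \ 2(H\log T)^C\sqrt\kappa\Big\}\,R .$$

**Remark 1.** For bounded $\kappa$ and $H$, this student is minimax optimal up to logarithms under every teacher. Under a teacher with zero regret, its own regret is $O(\sqrt{AT/S})$, which *decreases* with the number of states.

## 5 Negative Transfer

### 5.1 Lower Bounds

Our main lower bound shows that each of the three regimes is unavoidable.

**Theorem 2.** *For $H\le B\le R$, every $B$-safe student has regret at least $F(B)/(C\log S)^C$ on some instance in $\mathcal C(\kappa,H)$. Consequently,*
$$\frac{F(B)}{(C\log S)^C}\le W(B)\le(H\log T)^CF(B).$$

In the hard instances $\mathrm{sp}(h^\star)\le1$ and the teacher mixes in one step. An unadvised learner has regret $\tilde O(R)$ on them. So $F(B)/R$ measures the negative transfer that a $B$-safe student must risk. For bounded $\kappa$, the theorem also shows that the saving by a factor of $S$ in Remark 1 is the largest one compatible with minimax regret, up to logarithms.

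Zhan et al. make no mixing assumption. In that generality their factor is the right one.

**Theorem 3.** *For every student there is $\beta\in[0,1]$ such that the following holds whenever $1\le\rho R\le T/4$. Some weakly communicating instance with $\mathrm{sp}(h^\star)\le1$, $\mu^\star=\mu$ and $\Delta^{\mathfrak T}\le\rho R$ forces*
$$\Delta\ge(1-\beta+\rho\beta)R/800.$$

One coin toss attains this up to logarithms: obey forever with probability $\beta$, and otherwise run FOCUS.

### 5.2 The Forest Domain

Theorem 2 uses the following family. Fix a depth $d\ge0$ and put
$$K=2^{d+1}-1,\qquad n=\lfloor(S-1)/K\rfloor,\qquad N=2^d(A-1),\qquad D=d+2.$$
There is a *hub*, which is the initial state, and there are $n$ complete binary trees with $K$ states each. Leftover states are never entered, and all their actions behave like action $0$ below. A *reset* draws the next state from a distribution $\nu$. This puts mass $1-\omega$ on the hub and spreads mass $\omega$ uniformly over the tree states.

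- Action $0$ has mean reward $1/2$ and resets. The teacher always recommends it.
- At the hub, every other action is an *entry*. It has mean reward $1/2-f$ and leads to the root of a uniformly random tree.
- At an inner node, the other actions have mean reward $1/2$. Action $1$ goes left and the rest go right.
- At a leaf, the other actions are *arms*, so each tree has $N$ arms. An arm has mean reward in $[1/4,3/4]$ and resets.

*Proof sketch of Theorem 2.* Trees of size about $\kappa$ hide one good arm among about $\kappa A$, which gives the term $\kappa AT/B$. For the plateau we use many small trees that the teacher rarely visits. The fee $f$ makes entering worthwhile only if almost every tree has an arm of mean $1/2+\theta$. Moment matching shows that deciding this takes about $SA/\theta^2$ tree visits. A safe student can afford only about $B/\theta+T/\kappa$ of them.

## 6 Related Work on Transfer Learning

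Azar et al. [2013] compete with the best of several teachers. Their guarantee does not compare the student with the optimal policy when every teacher is poor.

The closest result is the Pareto regret frontier of Lattimore [2015]. With $N$ arms, regret $B$ against a favored arm forces worst-case regret of order $NT/B$. Lemma 6 below is his argument placed inside a tree. Marinov and Zimmert [2021] prove trade-offs for nested policy classes, including a product of order $SAT$ for $S$ contexts chosen by an adaptive adversary. Their safe action, slightly worse than a hidden best arm, plays a role similar to our entry fee. In both papers the two regrets are related by a single hyperbola. To our knowledge, the plateau and the saving by a factor of $S$ are new.

Conservative exploration [Wu et al., 2016; Garcelon et al., 2020] asks for a fixed fraction of a baseline's reward at all times, whereas our constraint concerns regret at time $T$.

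Several of our tools are borrowed. Lemma 1 adapts the performance-difference and conservative-mixture arguments of Kakade and Langford [2002]. Testing many states coarsely and a few finely is Levin's work-investment idea, as described by Goldreich [2014]. Priors with matching moments are standard in functional estimation [Lepski et al., 1999; Wu and Yang, 2019], and supporting them on squares follows the dual polynomial for OR [Špalek, 2008]. Kong et al. [2020] prove adaptive lower bounds for the related task of estimating an optimal value in linear contextual bandits.

## 7 Conclusion and Future Work

The factor $1-\beta+\rho\beta$ is optimal for general weakly communicating MDPs. With a quickly mixing teacher, the optimal trade-off is instead $F(B)$. Our bounds match in $S,A,T,\kappa$ and $B$ up to logarithms, whose exponents are large and have not been optimized. They do not determine the dependence on $H$. Unknown $\kappa$ and horizons below $S^4A$ also remain open.

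## A Proof of Theorem 1

For a binomial variable $Y$ we use the Chernoff bounds $\mathbb P(Y\le\mathbb EY/2)\le e^{-\mathbb EY/8}$ and $\mathbb P(Y\ge t)\le2^{-t}$ for $t\ge6\mathbb EY$.

Let $r_\pi(s)=r(s,\pi(s))$, $\lambda=\mu r_\pi$ and $\varepsilon=\lambda^\star-\lambda$. Any two rows of $P_\pi^t$ are within distance $2^{-\lfloor t/H\rfloor}$. Hence the teacher's bias $h=\sum_{t\ge0}(P_\pi^tr_\pi-\lambda)$ has span at most $2H$. Define
$$g(s,a)=r(s,a)+P_{s,a}h-h(s)-\lambda,\qquad G(s)=\max_ag(s,a).\tag{3}$$
Then $g(s,\pi(s))=0$, $G\ge0$ and $|g|\le2H+1\le L$.

**Lemma 1.**

*(a) Over $n$ steps from any state, the regret of any strategy is within $2H$ of $n\varepsilon-\mathbb E\sum_tg(s_t,a_t)$. In particular, $\varepsilon T\le\Delta^{\mathfrak T}+2H$.*

*(b) $\varepsilon\le\mu^\star G$.*

*(c) $\mu G\le4L\varepsilon+L2^{-\ell}$.*

*Proof.* For (a), sum (3) along the trajectory and telescope. For (b), average (3) under the optimal policy and $\mu^\star$.

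For (c), let $\pi'$ maximize $g$ with probability $1/(2L)$ and follow $\pi$ otherwise. Let $\mu'$ be stationary for $\pi'$. Averaging (3) gives $\varepsilon\ge\mu'G/(2L)$. Moreover,
$$\mu'=\mu'P_{\pi'}^L\ge\big(1-\tfrac1{2L}\big)^L\mu'P_\pi^L\ge\tfrac12\mu'P_\pi^L,$$
and $\mu'P_\pi^L$ is within $2^{-\ell}$ of $\mu$. Thus $\mu'G\ge(\mu G-L2^{-\ell})/2$. ∎

**Lemma 2.** *Let $u\le1$ be a power of two with $L^8\kappa SA/u^2\le T$. SpotCheck$(u)$ lasts at most $L^8\kappa SA/u^2$ steps. From any state, with probability at least $1-T^{-10}$:*

*(a) the sum of $-g(s_t,a_t)$ over its steps is at most $L^8\kappa A/u$;*

*(b) if $\varepsilon\ge u$, it raises an alarm;*

*(c) if it raises an alarm, then $\varepsilon\ge u/(\kappa L^3)$.*

*Proof.* The hypothesis gives $L,\kappa,1/u\le T$. So there are at most $\log_2(8LT)\le L/8$ values of $\gamma$. For each, $M\le2L/p$ and $L^2\le m\le2L^4/\gamma^2$. The number of rounds for one $\gamma$ is at most $10AmS/p\le160L^5\kappa SA/u^2$, and a round has at most $3L$ steps. This bounds the duration.

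*The good event.* Given the past, the state of a round has a law within $2^{-\ell}$ of $\mu$. We can therefore couple these states with independent draws from $\mu$, with failure probability at most $T2^{-\ell}$.

By the Markov property, the differences $Y_1,Y_2,\dots$ in a test of $(s,a)$ form an initial segment of an i.i.d. sequence in $[-L-1,L+1]$. Their mean is $g(s,a)-(P_{s,a}-P_{s,\pi(s)})P_\pi^Lh$, which is within $2H2^{-\ell}\le\gamma/8$ of $g(s,a)$. By the maximal Hoeffding inequality,
$$\Big|\sum_{i\le j}Y_i-j\,g(s,a)\Big|\le m\gamma/4\quad\text{for all }j\le m,\tag{4}$$
except with probability $2\exp\big(-m\gamma^2/(128(L+1)^2)\big)\le2e^{-L}$. Under (4), a test that receives enough rounds succeeds if $g(s,a)\ge\gamma$, and any success implies $g(s,a)\ge\gamma/2$.

For each $\gamma$ we use (4) at most $SA$ times, and below we use a Chernoff bound at most $S+2$ times. Each use fails with probability at most $2e^{-L/8}\le2T^{-18}$. The total failure probability is below $T^{-10}$.

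*(a)* Suppose a test plays $a$ exactly $j\ge1$ times. Its sum after $j-1$ pairs was at least $-m\gamma$. By (4), $-jg(s,a)\le5m\gamma/4+L\le2m\gamma$. Teacher actions contribute zero. Each $\gamma$ therefore contributes at most $2MAm\gamma\le16L^6\kappa A/u$.

*(b)* Pointwise, $G\le u/4+\sum_\gamma2\gamma\mathbf 1\{G\ge\gamma\}$. Since $\mu^\star G\ge u$ by Lemma 1(b), some $\gamma$ has
$$\mu^\star\{G\ge\gamma\}\ge u/(L\gamma)=2\kappa p.$$
Let $U=\{s:G(s)\ge\gamma,\ \mu^\star(s)\ge\kappa p/S\}$. Then $\mu^\star(U)\ge\kappa p$. The mismatch condition gives $\mu(U)\ge p$, and $\mu(s)\ge p/S$ for all $s\in U$.

By Chernoff, at least $L/2$ of the $x_i$ lie in $U$, and each state of $U$ receives at least $2Am$ rounds in step 3. Every recorded state in $U$ thus has a successful test, and the alarm is raised.

*(c)* Suppose $\mu\{G\ge\gamma/2\}<p/24$. The number of $x_i$ in this set has mean at most $L/12$, so by Chernoff it is below $L/2$, and this $\gamma$ raises no alarm. An alarm therefore implies $\mu G\ge\gamma p/48=u/(96\kappa L)$. Lemma 1(c) then gives
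$$\varepsilon\ge\frac{u}{384\kappa L^2}-2^{-\ell}\ge\frac{u}{\kappa L^3}.\qquad∎$$

**Lemma 3.** *Suppose $n=n(u)\le T$. With probability at least $1-2T^{-10}$, FOCUS has realized regret at most $nu/8$ in the trial, the trial switches if $\varepsilon\ge u$, and it switches only if $\varepsilon\ge u/4$.*

*Proof.* The choice of $n(u)$ makes (2) at most $nu/8$, and hence also $L^2\sqrt n\le nu/8$. By (1) and Azuma's inequality, FOCUS collects at most $n\lambda^\star+L^2\sqrt n$. By (3) and Azuma's inequality, the teacher collects within $L^2\sqrt n$ of $n\lambda$. Each of these two statements fails with probability at most $2e^{-L^2/8}$. The difference of the average rewards is then within $u/4$ of $\varepsilon$. ∎

**Proof of Theorem 1.** In direct mode, $SAT/B\le\sqrt{\kappa SAT}$. In checking mode, $\sqrt{\kappa SAT}\le\Gamma^2SAT/B$. Since $\kappa\le S$, both modes satisfy
$$\min\{T,u_0T\}\le2\Gamma^4F(B).$$
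As $\Delta\le T$, it suffices to prove safety and $\Delta\le4u_0T$.

If $u_0>1$, the student always obeys. It is then safe because $\Delta=\Delta^{\mathfrak T}\ge-H\ge-B$. So assume $u_0\le1$, which implies $B\ge\Gamma^2$. Put $\kappa'=\kappa$ in checking mode and $\kappa'=1$ in direct mode. From $B\le R$ and $T\ge S^4A$,
$$u_0\ge\Gamma^2\sqrt{\kappa'SA/T},\qquad S^2A\le R/\sqrt\kappa.\tag{5}$$
Thus Lemma 2 applies to every spot check. The levels down to $v$ last at most
$$\Gamma\big(\kappa'SA/v^2+S^2A/v\big)\tag{6}$$
steps, which is less than $T$ by (5). Except with probability $T^{-8}$, the conclusions of Lemmas 2 and 3 hold in every call. Call this the good event.

*Decomposition.* Let $\tau$ count the steps not played by FOCUS, and let $X$ be the sum of $-g$ over them. Let $Z_1$ and $Z_2$ be the realized regrets of FOCUS in the trials and after the switch. The run has at most $3\log_2T+4$ segments: spot checks, halves of trials, and the final segment. The length of each is known when it starts. Applying Lemma 1(a) conditionally to the segments not played by FOCUS gives
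$$\Delta\le\mathbb E[\varepsilon\tau+X+Z_1+Z_2]+L.$$
The bad event contributes at most $(L+2)T\cdot T^{-8}\le1$. On the good event,
$$X\le B/\Gamma,\qquad Z_1\le\Gamma(SA/u_0+S^2A),\qquad Z_2\le\Gamma R.\tag{7}$$
For the first bound, $X=0$ in direct mode and $X\le2L^8\kappa A/u_0$ in checking mode.

*Safety.* Work on the good event. A switch implies $\varepsilon T\ge u_0T/4\ge\Gamma^2R/4$, so $Z_2\le\varepsilon T/2$.

In direct mode, (5) and (7) give $Z_1\le2B/\Gamma$. In checking mode they give $Z_1\le2\Gamma R/\sqrt\kappa$. In that mode $Z_1=0$ unless there was an alarm, and an alarm implies
$$\varepsilon T\ge\frac{u_0T}{\kappa L^3}\ge\frac{\Gamma^2R}{L^3\sqrt\kappa}.$$
Hence $Z_1\le\varepsilon T/2$ in checking mode. In either mode,
$$\Delta\le2\varepsilon T+3B/\Gamma+L+1\le2\Delta^{\mathfrak T}+B,$$
by Lemma 1(a) and $B\ge\Gamma^2$.

*Worst case.* If $\varepsilon<2u_0$, then $\varepsilon\tau\le2u_0T$. Otherwise some level $v\ge u_0$ satisfies $\varepsilon/2<v\le\varepsilon$. On the good event, the student has switched by the end of that level. By (5) and (6),
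$$\varepsilon\tau\le2\Gamma(\kappa'SA/u_0+S^2A)\le u_0T.$$
Finally, (5) and (7) give $X+Z_1+Z_2+L+1\le5\Gamma R\le u_0T$. Hence $\Delta\le4u_0T$. ∎

## B Proof of Theorem 2

Fix a $B$-safe student, and let $W$ be its worst-case regret on $\mathcal C(\kappa,H)$.

**Lemma 4.** *For all $S'\ge1$ and $T'\ge8S'A$ there is a random MDP on $S'$ states, with uniform transitions and the same best mean reward $b\le3/4$ in every state, on which every strategy has average regret at least $\sqrt{S'AT'}/80$ over $T'$ steps. In particular, $W\ge R/80$.*

*Proof.* Place in each state an independent copy of the bandit of Fact 2 for $n'=\lfloor T'/(2S')\rfloor$ pulls. The state sequence is independent of the actions and of the bandits. By Chebyshev's inequality, each state occurs at least $n'$ times with probability at least $1/2$. Condition on the sequence and apply Fact 2 to the first $n'$ visits of each such state. Every step has nonnegative expected regret, so the total is at least $S'\sqrt{An'}/40\ge\sqrt{S'AT'}/80$. With $S'=S$ and any teacher, these instances lie in $\mathcal C(\kappa,H)$. ∎

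In the forest domain, the *excess* of a step is its mean reward minus $1/2$. A *cycle* runs from a draw from $\nu$ through the next reset, and has between $1$ and $D$ steps.

**Lemma 5.** *Suppose $n\ge1$, $0\le f\le1/4$ and $K/\kappa\le\omega\le1/2$. Then the forest domain lies in $\mathcal C(\kappa,H)$. If $x$ is the largest expected excess per cycle of a stationary policy, then $x/D\le\lambda^\star-1/2\le x$.*

*Proof.* The hub and trees communicate through resets, and leftover states are transient. The teacher's next state always has law $\nu$, so it mixes in one step and $\mu=\nu$.

Under any policy, a cycle meets a given tree with probability at most $1/n$, and it repeats no state. Each tree state therefore has stationary probability at most $1/n=(K/\omega)\nu(s)\le\kappa\nu(s)$. At the hub, $\kappa\nu\ge1$.

The teacher shows that $x\ge0$, so the renewal-reward theorem gives the bounds on $\lambda^\star$. In particular $\lambda^\star\in[1/2,3/4]$.

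Normalize $\nu h^\star=0$. Action $0$ in (1) gives $h^\star\ge-1/4$. Unrolling (1) until the next reset gives $h^\star\le1/4$, because at most one arm is pulled. ∎

### B.1 The Lower Hyperbola

**Lemma 6.** $W\ge\min\{T,\kappa AT/B\}/(C\log S)^3$.

*Proof.* Take the largest $d$ with $K\le\kappa/2$. Then $N\ge\kappa A/12$ and $D=O(\log S)$. Set $\omega=1/2$, $f=0$ and
$$\theta=\min\{1/4,\ N/(400D^2B)\}.$$
It suffices to show $W\ge\theta T/(640D)$. If $\theta T<8DB$, this follows from Lemma 4 and $B\le R$. Assume $\theta T\ge8DB$.

In instance $0$, all arms have excess $-\theta$. In instance $j\in\{1,\dots,N\}$, the $j$th arm of every tree has excess $+\theta$ instead. Let $T_j$ count the pulls of these arms.

In instance $0$ we have $\Delta^{\mathfrak T}=0$, so safety gives $\theta\sum_j\mathbb E_0T_j\le B$. Choose $j$ with $\mathbb E_0T_j\le B/(\theta N)\le T/(8D)$. Since $\mathrm{kl}(\frac12-\theta,\frac12+\theta)\le11\theta^2$, the chain rule gives
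$$\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le11\theta B/N\le11/(400D^2).$$
By Pinsker's inequality, the two laws are within total variation distance $1/(8D)$. Hence $\mathbb E_jT_j\le T/(4D)$, and the student's expected total excess in instance $j$ is at most $\theta T/(4D)$.

Consider the policy that enters, heads for arm $j$, and resets when that arm is out of reach. It earns at least $\theta/2$ per cycle. By Lemma 5, $\lambda^\star\ge1/2+\theta/(2D)$, so the student's regret is at least $\theta T/(4D)$. ∎

### B.2 Two Priors That Adaptive Sampling Cannot Separate

Let $k=\lceil10\log_2S\rceil$, $N\ge2k^3$ and $0<\theta\le1/4$. Let $J+k$ be binomial with parameters $2k$ and $1/2$. A $2k$th finite difference annihilates polynomials of lower degree, so $\mathbb E[(-1)^JJ^{2i}]=0$ for $0\le i<k$. Thus $J$ is even with probability $1/2$, and
$$\mathbb E[J^{2i}\mid J\text{ even}]=\mathbb E[J^{2i}\mid J\text{ odd}]\qquad(0\le i<k).\tag{8}$$

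The *even prior* on a tree draws $J$ conditioned to be even. It then makes each arm *good* independently with probability $q=kJ^2/N$. Good arms have excess $\theta$ and the others have excess $0$. The *odd prior* is defined in the same way. Since $\binom{2k}{k}\ge4^k/(2k)$, and odd $J$ has $J^2\ge1$,
$$\mathbb P_{\rm even}(\text{no good arm})\ge1/k,\qquad\mathbb P_{\rm odd}(\text{no good arm})\le e^{-k}.\tag{9}$$

**Lemma 7.** *If an adaptive, randomized strategy makes at most $m=N/(48k^6\theta^2)$ pulls in one tree, its transcripts under the two priors are within total variation distance $75\cdot2^{-k}$.*

*Proof.* Let $\mathbb Q$ be the law of the transcript when no arm is good. Let $x_j$ be the likelihood ratio for arm $j$ being good. It starts at $1$. Under $\mathbb Q$, each pull of $j$ multiplies it by $1+2\theta$ or $1-2\theta$ with equal probability. Given $J$, the transcript has density
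$$\prod_{j=1}^N\big(1+q(x_j-1)\big)$$
with respect to $\mathbb Q$.

Expand this product in powers of $q$. By (8), the terms of degree below $k$ have the same average under both priors. Put $\xi=2k^3/N$, so that $0\le q\le\xi/2$. The two densities then differ by at most
$$\sum_{|I|\ge k}(\xi/2)^{|I|}\prod_{j\in I}|x_j-1|\ \le\ 2^{-k}\prod_j\big(1+\xi|x_j-1|\big),\tag{10}$$
where $I$ ranges over sets of arms.

We bound the last product by a potential that grows slowly whichever arm is pulled. Define
$$\psi(x)=\frac{1+x}{k^3}+\frac{k^3(x-1)^2}{1+x},\qquad\Phi=\prod_j\big(1+\xi\psi(x_j)\big).$$
By the AM–GM inequality, $\psi(x)\ge|x-1|$. So (10) is at most $2^{-k}\Phi$. Initially $\Phi=(1+4/N)^N\le e^4$.

The function $\psi$ is the sum of an affine function and $4k^3/(1+x)$. A pull leaves the mean of $x$ unchanged and raises the mean of $1/(1+x)$ by
$$\frac{4\theta^2x^2}{(1+x)\big((1+x)^2-4\theta^2x^2\big)}\le\frac{4\theta^2}{1-4\theta^2}\le6\theta^2.$$
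Every factor of $\Phi$ is at least $1$. So one pull multiplies $\Phi$, in conditional expectation, by at most $1+24\xi k^3\theta^2=1+1/m$. At the end, $\mathbb E_{\mathbb Q}\Phi\le e^5$. The total variation distance is at most $\frac12e^52^{-k}\le75\cdot2^{-k}$. ∎

### B.3 The Plateau and the Upper Hyperbola

**Lemma 8.** $W\ge\min\{SAT/B,\sqrt{\kappa SAT}\}/(80k^{20})$.

*Proof.* Put
$$\theta=k^{-12}\min\big\{SA/B,\ \sqrt{\kappa SA/T}\big\}\le k^{-12}.$$
We must show $W\ge\theta T/(80k^8)$. Lemma 4 gives this if $\kappa<k^{11}$ or $\theta T<k^8B$. So assume
$$\kappa\ge k^{11},\qquad\theta T\ge k^8B.\tag{11}$$
Then $S\ge k^{11}$, which forces $k>1000$.

*The instances.* Take the smallest $d$ with $2^d\ge k^3$. Then
$$K\le4k^3,\quad D\le k,\quad N\ge2k^3,\quad n\ge k^8/16,\quad nN\ge SA/12.$$
Set $\omega=K/\kappa\le4k^{-8}$, $f=\theta(1-\frac1{2k})$ and $\delta=k^{-3}$. Draw the trees independently, either all from the even prior or all from the odd prior. Lemma 5 applies to every outcome.

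Let $z$ be the fraction of trees that contain a good arm. Call an instance *poor* if $z\le1-\frac3{4k}$ and *rich* if $z\ge1-\frac1{4k}$. By (9) and Chebyshev's inequality, the even prior gives a poor instance except with probability $4k^2/n\le\delta$. By (9) and Markov's inequality, the odd prior gives a rich instance except with probability $4ke^{-k}\le\delta$.

An entry followed by the best continuation has expected excess $\theta z-f$. This is at most $-\theta/(4k)$ in poor instances and at least $\theta/(4k)$ in rich ones.

*Step 1: safety limits the visits in poor instances.* A *visit* is an entry, or a reset that lands in a tree. Each visit allows at most one pull. Under either prior, the trees of successive visits are independent and uniform.

Fix a poor instance. No policy earns more than $\omega\theta$ per cycle, so $\Delta^{\mathfrak T}\le\omega\theta T$. In expectation, at most $\omega T$ resets land in a tree. Since $\lambda^\star\ge1/2$, safety gives
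$$\frac{\theta}{4k}\,\mathbb E[\text{entries}]-\omega\theta T\le\Delta\le B+2\omega\theta T.$$
The expected number of visits is therefore at most $13k(B/\theta+\omega T)$. Put
$$V=13k^4(B/\theta+\omega T).$$
By Markov's inequality, under the even prior there are at most $V$ visits except with probability $2\delta$.

*Step 2: these visits are spread thinly.* Let $m$ be as in Lemma 7, and note that $m\ge k$. The choice of $\theta$ gives $B\theta+\omega T\theta^2\le2SA/k^{12}$. Hence
$$\frac{6V}{nm}=\frac{3744\,k^{10}(B\theta+\omega T\theta^2)}{nN}\le\frac{3744\cdot24}{k^2}\le1.$$
By Chernoff, the probability that some tree receives more than $m$ of the first $\lfloor V\rfloor$ visits is at most $n2^{-m}\le\delta$.

Let $E$ be the event that there are at most $V$ visits in total and at most $m$ to each tree. We have shown that $\mathbb P_{\rm even}(E)\ge1-3\delta$.

*Step 3: change of prior.* Stop the run as soon as some tree has more than $m$ visits, before any further pull. The stopped run determines $E$.

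Now change the priors of the trees from even to odd, one at a time. Transitions do not depend on which arms are good. So the student and the other trees together form a randomized strategy for the tree being changed, and Lemma 7 applies. The probability of $E$ changes in total by at most $75n2^{-k}\le\delta$.

Under the odd prior, the instance is therefore rich and $E$ holds with probability at least $1-5\delta$. Fix a rich instance in which $\mathbb P(E)\ge1-5\delta$.

*Step 4: the student misses the gain.* By (11), $V\le65T/k^4$. The student's expected total excess in the fixed instance is at most
$$\theta(V+5\delta T)\le\theta T/(16k^2).$$
Consider the policy that enters, heads for a good arm if one is within reach, and otherwise resets. It earns at least $(1-\omega)\theta/(4k)\ge\theta/(8k)$ per cycle. By Lemma 5, $\lambda^\star\ge1/2+\theta/(8k^2)$. The student's regret is thus at least $\theta T/(16k^2)$. ∎

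**Proof of Theorem 2.** We have
$$F(B)\le\min\{T,\kappa AT/B\}+\min\{SAT/B,\sqrt{\kappa SAT}\}.$$
Lemmas 6 and 8 bound each term by $(C\log S)^CW$. The upper bound on $W(B)$ is Theorem 1. ∎

## C Proof of Theorem 3

Take the random MDP of Lemma 4 with $S'=S-1$ and $T'=\lfloor T/2\rfloor$, and call it the *interior*. Add an initial state $o$ at which every action has mean reward $b$. The teacher recommends action $0$ everywhere.

At $o$, action $0$ stays with probability $1-T^{-2}$ and otherwise *slips* to a uniform interior state. Every other action moves to a uniform interior state at once. The interior never returns to $o$. The MDP is weakly communicating, and every policy's stationary distribution is uniform on the interior.

Let $\beta$ be the probability that the student obeys for the first $\lceil T/2\rceil$ steps if it never slips. This does not depend on the interior rewards. Draw the $T$ slip coins in advance. With probability at least $1-1/T\ge1/2$, none of them calls for a slip.

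*First instance.* Keep the random interior. Then $\lambda^\star=b$, $h^\star$ is constant, and $\Delta^{\mathfrak T}\le1\le\rho R$. With probability at least $(1-\beta)/2$, the student reaches the interior with at least $T'$ steps left and no information about it. Every step has nonnegative expected regret. By Lemma 4, some realization of the interior gives
$$\Delta\ge\frac{1-\beta}{2}\cdot\frac{\sqrt{S'AT'}}{80}\ge\frac{(1-\beta)R}{400}.$$

*Second instance.* Give every interior action mean reward $b+x$, where $x=\rho R/T\le1/4$. Then $\lambda^\star=b+x$, $\mathrm{sp}(h^\star)=x$ and $\Delta^{\mathfrak T}\le xT=\rho R$. With probability at least $\beta/2$, the student spends at least $T/2$ steps at $o$. Hence $\Delta\ge\beta\rho R/4$.

The larger of the two bounds is at least $(1-\beta+\rho\beta)R/800$. ∎
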